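# Causal Reinforcement Learning without Knowing the Confounder Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational records often contain confounders that an online agent cannot see. The existing regret guarantees for using such records in linear models assume that the adjustment for the confounders is known in advance. We remove this assumption.

We study arbitrary causal diagrams in which every mechanism is linear in known features and in an unknown measure. The confounders have unknown nonparametric distributions and are recorded only offline. With $K$ online episodes and $n$ observational episodes, our algorithm has regret
$$\widetilde O\big(\sqrt{DLK}+K\sqrt{D(d+L)\,\mathcal C/n}\big)$$
up to terms logarithmic in $K$. Here $D$ and $d$ are the total and the largest feature dimension, and $L$ is the logarithm of the number of action sequences. The coefficient $\mathcal C$ measures only how well the data cover the confounder mechanisms of the comparator policy. No coverage of its actions is needed.

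The first term is minimax optimal, even for agents that are told the adjustment. The second is optimal in $K$, $n$ and $\mathcal C$. Neither source of data suffices alone. We also show that the earlier guarantee for the linear frontdoor model is incorrect, and we prove a replacement.

## 1 Introduction

Wang, Yang and Wang (2020), henceforth WYW, asked how confounded observational data can reduce the regret of online reinforcement learning (RL). In their backdoor model, the transition is linear in a feature $\phi(s,a,u)$. The confounder $u$ is recorded offline and hidden online. In their frontdoor model, a mediator $m$ lies between the action and the next state, and both resulting mechanisms are linear. Two obstacles remain.

- **The adjustment has to be learned.** The algorithms of WYW take the adjusted feature $\psi(s,a)=\mathbb E[\phi(s,a,u)\mid s]$ as input. Given $\psi$, the online problem is a linear MDP, which is solvable with no observational data. In practice, the distribution of $u$ is one of the things we hope to learn from those data. On a general space it cannot be estimated in total variation, and online play never reveals $u$.

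- **Linear mechanisms do not compose.** In the frontdoor model, the action-value function has the form $\gamma(s,a)^\top\int V(s,m)\,\bar\mu(dm)$. The coefficient of $\gamma(s,a)$ depends on $s$, so the function is not linear in $\gamma$. As a result, the algorithm DOVI⁺ of WYW can have linear regret (Proposition 4.2).

Both obstacles arise from integrating a known function against an unknown measure, which leaves no small class of models or value functions to search.

**Contribution.** We overcome both obstacles for every causal diagram of linear mechanisms in which each hidden variable affects one visible outcome.

- Theorem 3.1 bounds the regret against any policy whose confounder mechanisms are covered by the data. It does not depend on the sizes of the state and confounder spaces, or on the number of parents of a variable.
- Theorem 3.2 shows that the leading term $\sqrt{DLK}$ is optimal up to logarithms, with no spare factor of the horizon. Hence, with enough observational data, not knowing the adjustment costs nothing in the minimax rate.
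- Proposition 3.3 shows that observational data can change the regret from linear to sublinear. With a known adjustment, they improve only a multiplicative factor.
- Corollary 4.1 gives polynomial-time algorithms for the backdoor and frontdoor models.

Our bounds are in expectation. They require finite action sets and i.i.d. initial states, whereas WYW allow arbitrary initial states. The polynomial factor in the $K/\sqrt n$ term is not determined exactly.

**Related Work.** Linear MDPs with known features were analyzed by Jin et al. (2020), and their minimax regret was found by He et al. (2023). The misspecification guarantee of Jin et al. requires accuracy at every state-action pair, which an estimated adjustment does not provide. The causal linear MDP of Lu et al. (2021) assumes that the law of the intermediate variables is known. Zhang and Bareinboim (2020) exploit general diagrams over finite domains, with regret that grows with the domain sizes. Shi et al. (2022) and Wang et al. (2024) use mediators in the purely offline setting. Hybrid RL (Song et al., 2023; Wagenmaker and Pacchiano, 2023) combines online play with unconfounded logs. Guo et al. (2021) bypass the complexity of the policy class when the random inputs are independent and need no exploration.

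Several of our ingredients are known. The soft Bellman update is mirror descent on trajectories (Azar et al., 2012; Kozuno et al., 2021). Pessimism under single-policy coverage follows Jin et al. (2021), and uncertainty-dependent discounting appears in Cassel and Rosenberg (2024). Lemma C.1 adapts Tropp (2012) to a setting close to online row sampling (Cohen et al., 2016). The lower bounds adapt constructions of Chen et al. (2023) and Paninski (2008). The main new ingredients are a staggered schedule for reading episodes and an analysis that needs optimism only in expectation.

## 2 Confounded Networks of Linear Mechanisms

**Online Setting.** An episode has $N$ stages. At stage $i$ the agent has seen $z_{i-1}=(a_1,x_1,\dots,a_{i-1},x_{i-1})$. It picks $a_i$ from a finite set $\mathcal A_i$, which is a singleton if the stage has no decision. We write $y_i=(z_{i-1},a_i)$. The environment then draws a hidden variable $u_i$ and a visible outcome $x_i$, both in standard Borel spaces.

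The episode pays a known reward $r(z_N)\in[0,1]$. An unknown reward is modeled as part of an outcome. Let $J(\pi)$ be the expected reward of a history-dependent policy $\pi$. If the agent plays $\pi_1,\dots,\pi_K$, its regret against $\pi$ is
$$\mathrm{Regret}_\pi(K)=\mathbb E\sum_{k=1}^K\big(J(\pi)-J(\pi_k)\big).$$

**Assumption 2.1 (Linear Mechanisms).** Given the entire past, the law of $u_i$ depends only on $y_i$, and the law of $x_i$ is $\langle\phi_i(y_i,u_i),\mu_i(\cdot)\rangle$. The latter is a probability measure for every pair $(y_i,u_i)$. Define the adjusted feature
$$\psi_i(y)=\mathbb E[\phi_i(y,u_i)\mid y_i=y]\in\mathbb R^{d_i}.$$
At each history $y$, one of the following holds.

- The law of $u_i$ is $\langle\xi_i(y),\tilde\mu_i(\cdot)\rangle$.
- The vector $\psi_i(y)$ is known. In this case we set $\xi_i(y)=0$.

The features $\phi_i,\xi_i$ are known, with Euclidean norm at most $1$ and dimension at most $d$. The vector measures $\mu_i,\tilde\mu_i$ are unknown. They satisfy $\|\int f\,d\mu_i\|_2^2\le d$ and $\|\int f\,d\tilde\mu_i\|_2^2\le d$ whenever $|f|\le1$.

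The features may depend on the whole history, so the diagram on the visible variables is arbitrary. The choice $\xi_i\equiv1$ allows an exogenous confounder with any distribution. Given $y_i=y$, the outcome has law $\langle\psi_i(y),\mu_i\rangle$. We write $\mathbb P_iV(y)$ for the mean of $V(y,x_i)$ under this law.

**Assumption 2.2 (Observational Data).** There are $2n$ i.i.d. observational episodes. Episode $j$ provides pairs $(\xi_i^j,u_i^j)$ and $(\phi_i^j,x_i^j)$ for $i\in[N]$, with $\|\xi^j_i\|_2,\|\phi_i^j\|_2\le1$.

- Given $\xi_i^j\neq0$, the law of $u_i^j$ is $\langle\xi_i^j,\tilde\mu_i\rangle$.
- Given $(\phi_1^j,x_1^j,\dots,\phi_{i-1}^j,x_{i-1}^j,\phi_i^j)$ with $\phi_i^j\ne0$, the law of $x_i^j$ is $\langle\phi_i^j,\mu_i\rangle$.

A zero feature marks a pair that is missing or unusable. The behavior policy may depend on the confounders. We verify both assumptions for the models of WYW in §4.

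**Complexity and Coverage.** Let $D=\sum_id_i$ and $L=\sum_i\log|\mathcal A_i|\ge\log 2$. Let $\Sigma_i=\mathbb E[\xi_i^j\xi_i^{j\top}]$. Let $\sigma_i\geq 0$ be a known lower bound on the eigenvalues of $\mathbb E[\phi_i^j\phi_i^{j\top}]$, where $\sigma_i=0$ is always allowed. Define
$$D_n=\sum_{i=1}^N\min\Big\{d_i,\frac K{n\sigma_i}\Big\}\le D,\qquad 
\mathcal C(\pi)=\sum_{i=1}^N\mathbb E_\pi\big[\xi_i(y_i)^\top(\Sigma_i+I/n)^{-1}\xi_i(y_i)\big].$$
If the confounders are exogenous and always recorded, then $\mathcal C(\pi)\le N$ for every $\pi$, whatever the behavior policy does.

## 3 Algorithm and Theory for Unknown Adjustment

### 3.1 Algorithm

We call the algorithm Staggered Deconfounded Policy Iteration (SDPI). It takes a coverage target $\mathcal C\geq 0$ as input. It has a *cumulative* version, which attains the optimal rate, and a *local* version, which preserves Markov structure. Set
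$$p=8\log(2dNK),\qquad\lambda=\frac1{dNK},\qquad\beta=9\sqrt{d+L+p},\qquad\bar\epsilon^2=\frac{4p\beta^2\mathcal C}n .$$
Let $\varrho=4p$ in the cumulative version and $\varrho=4pN$ in the local version. Set
$$\kappa=2\cdot10^5\varrho,\qquad\tau=\min\bigg\{K,\bigg\lceil\sqrt{\frac{\varrho pD_nK}{L+\kappa K\bar\epsilon^2}}\bigg\rceil\bigg\},\qquad M=\lfloor K/\tau\rfloor,\qquad S=M+N .$$
The constants are not optimized.

**Estimated Adjustment.** From the first $n$ observational episodes, form $G_i=I+\sum_j\xi_i^j\xi_i^{j\top}$ and
$$\hat\psi_i(y)=\mathrm{Proj}\Big(\sum_{j=1}^n\xi_i(y)^\top G_i^{-1}\xi_i^j\;\phi_i(y,u_i^j)\Big),\qquad\epsilon_i(y)=\beta\|\xi_i(y)\|_{G_i^{-1}}. \tag{3.1}$$
Here Proj is the projection onto the Euclidean ball of radius $2$. Where $\psi_i(y)$ is known, set $\hat\psi_i(y)=\psi_i(y)$ instead.

**Pessimism by Discounting.** Define the survival probability
$$\eta_i(y)=\big(1-\kappa g_i(y)\big)_+,\qquad g_i=\epsilon_i+\tau\epsilon_i^2 .$$
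Along each online episode, the agent tosses a coin with success probability $\eta_i(y_i)$ at each stage. Let $\chi_i$ indicate that the first $i$ coins succeed, with $\chi_0=1$. The coins affect only which data are kept.

For an online episode $k$, set $f_i^k=\chi_i^k\hat\psi_i(y_i^k)$ and $\epsilon_i^k=\chi_i^k\epsilon_i(y_i^k)$. For each of the remaining $n$ observational episodes, set $f_i^k=\phi_i^k$ and $\epsilon_i^k=0$.

**Staggered Regression.** Each of these episodes receives an independent uniform label $c_k\in[S]$. Online episodes are played in $M$ batches of size $\tau$, and batch $t$ is followed by sweep $t$. At stage $i$, sweep $t$ reads only
$$\mathcal D_i=\{\text{episodes } k \text{ available so far with } c_k=t+N-i\}.$$
Suppressing $t$, define
$$\Lambda_i=\lambda I+\sum_{k\in\mathcal D_i}f_i^kf_i^{k\top},\qquad w_i^k(y)=\hat\psi_i(y)^\top\Lambda_i^{-1}f_i^k,\qquad\ell_i(y)=\|\hat\psi_i(y)\|^2_{\Lambda_i^{-1}},$$
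$$b_i(y)=3\Big(\epsilon_i(y)+\ell_i(y)+\sum_{k\in\mathcal D_i}(\epsilon_i^k)^2+\lambda d\Big).$$

**Uncertainty Quantification.** Each history is either trusted or untrusted, and it has an optimistic value $B_i$, with $B_0=2$.

- In the cumulative version, $y_i$ is trusted if $4p\sum_{j\le i}b_j(y_j)\le1$, where the $y_j$ are its prefixes. Set $B_i(y_i)=2-\min\{1,4p\sum_{j\le i}b_j(y_j)\}$.
- In the local version, $y_i$ is trusted if $4p\,b_i(y_i)\le1/N$. Set $B_i=2-i/N$.

In both versions,
$$1\le B_i\le B_{i-1}\le2,\qquad\text{and}\qquad B_i+4pb_i\le B_{i-1}\ \text{ at trusted histories.} \tag{3.2}$$

**Algorithm 1 (SDPI).** Let $\pi^1$ be uniform. For $t=1,\dots,M$, play $\pi^t$ for $\tau$ episodes. Then set $V_N=(1+r)/2$ and, for $i=N,\dots,1$, define
$$
\begin{aligned}
\widetilde W_i(y)&=\sum_{k\in\mathcal D_i}w_i^k(y)\,V_i(y,x_i^k)+b_i(y),\\
W_i(y)&=\begin{cases}\widetilde W_i(y)\text{ clipped to }[-3,3],& y\text{ trusted},\\ B_i(y),& y\text{ untrusted},\end{cases}\qquad Q_i=\eta_iW_i,\\
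V_{i-1}(z)&=\log\sum_a\pi_i^t(a\mid z)\,e^{Q_i(z,a)},\qquad
\pi_i^{t+1}(a\mid z)=\pi_i^t(a\mid z)\,e^{Q_i(z,a)-V_{i-1}(z)}.
\end{aligned}
$$
Play the last $K-M\tau$ episodes arbitrarily.

The regression target $V_i(y,x_i^k)$ attaches a recorded outcome to the *query* history $y$. Thus each query has its own regression.

### 3.2 Theory

The notation $\widetilde O$ hides absolute constants and powers of $\log(2dNK)$.

**Theorem 3.1 (Regret of SDPI).** Let Assumptions 2.1 and 2.2 hold with $n\geq1$. For every policy $\pi$ with $\mathcal C(\pi)\le\mathcal C$, the cumulative version satisfies
$$\mathrm{Regret}_\pi(K)=\widetilde O\bigg(\sqrt{D_nLK}+K\sqrt{\frac{(D_n+N)(d+L)\,\mathcal C}{n}}+ND_n+L\bigg).$$
The local version satisfies the same bound with the first term multiplied by $\sqrt N$ and the others by $N$.

*Proof.* See §A.1.

**Theorem 3.2 (Lower Bounds).** There is an absolute constant $c>0$ for which the following hold, with regret measured against the optimal policy.

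(i) Let $N(d-1)\ge16$, let $B\ge N(d-1)$ be an integer, and put $D=Nd$ and $L=\log(N(d-1)B+1)$. For all $n$, $K$ and every algorithm, some network with these parameters and known adjusted features forces regret at least
$$c\min\{K,\sqrt{DLK}\}.$$

(ii) Let $d$ be even, $\mathcal C\ge1$, and $L=\log A$ for an integer $A\ge16K^2$. For all $n$ and every algorithm, some one-stage network with $\sup_\pi\mathcal C(\pi)\le\mathcal C$ forces regret at least
$$cK\min\Big\{1,\sqrt{(L+\sqrt{dL})\,\mathcal C/n}\Big\}.$$

*Proof.* See §A.2.

**Interpretation: The Price of an Unknown Adjustment.** Suppose that $n\ge K\mathcal C(1+d/L)$ and $K\ge N^2D/L$. Then Theorem 3.1 and the trivial bound $K$ give regret $\widetilde O(\min\{K,\sqrt{DLK}\})$. By part (i), this is the minimax rate even when the adjustment is known.

For smaller $n$, part (ii) shows that a term of order $K\sqrt{L\mathcal C/n}$ is unavoidable. It also shows that some polynomial dependence on $d$ is necessary in this term. Finally, the factor $\sqrt{D_n/D}$ plays the role of $\Delta_H$ in WYW.

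**Proposition 3.3 (Both Sources Are Needed).** For each $K$ there is a family of networks with $N=2$, $d=3$, three actions and $\sup_\pi\mathcal C(\pi)\le1$ with the following properties.

- Every algorithm that ignores the observational data has worst-case regret at least $K/4$.
- Every algorithm that ignores the online rewards has worst-case regret at least $K/2$, for all $n$.
- SDPI has regret $\widetilde O(\sqrt K+K/\sqrt n)$.

*Proof.* See §A.3.

## 4 Theory for Backdoor and Frontdoor Adjustments

Consider confounded MDPs with horizon $H$, $A$ actions, rewards in $[0,1]$ and $T=HK$ online steps. Features have dimension $d$ and are normalized as in WYW. The initial state has the same unknown law online and offline.

- **(B) Backdoor with unknown adjustment.** The transition and the mean reward are linear in $\phi_h(s,a,u)$, where $u$ satisfies the backdoor criterion. The law of $u$ given $s$ is $\langle\xi_h(s),\tilde\mu_h\rangle$, with $\tilde\mu_h$ unknown.

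- **(F) The frontdoor model of WYW.** The mediator law and the reward are linear in $\gamma_h(s,a)$. The next state has law $\langle\psi_h(s,m),\mu_h\rangle$ online and $\langle\phi_h(s,a,m),\mu_h\rangle$ offline. All three features are known.

- **(F′) Frontdoor with unknown adjustment.** This is (F) with $\psi_h$ unknown. The logged action has law $\langle\xi_h(s),\tilde\mu_h\rangle$ given $s$, and $\langle\phi_h(s,a,m),\mu_h\rangle$ is a probability measure for all $(s,a,m)$.

Let $\sigma\in[0,1]$ be a known lower bound on the eigenvalues of the offline second moments of $\phi_h$ and $\gamma_h$. Put $\Delta^2=\min\{1,K/(nd\sigma)\}$. Define $\mathcal C(\pi)$ from the features $\xi_h(s_h)$, so that $\mathcal C(\pi)=0$ in (F).

**Corollary 4.1.** In each of the three models, the regret against every $\pi$ with $\mathcal C(\pi)\le\mathcal C$ is
$$\widetilde O\Big(\Delta\sqrt{dH^3T\log A}+T\sqrt{dH(d+H\log A)\,\mathcal C/n}+dH^3+H^2\log A\Big).$$
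The local version loses a factor of at most $O(H)$ and runs in time polynomial in $d,H,A,K,n$.

*Proof.* See §A.4.

For model (F), §4 of the June 2020 version of WYW states an $\widetilde O(\sqrt T)$ bound for DOVI⁺. That statement does not hold.

**Proposition 4.2.** There is an instance of (F) with $H=d=2$ on which DOVI⁺, with ties broken by a fixed order of the actions, has expected regret $K/2$ for all $n$ and $K$.

*Proof.* See §A.5.

## 5 Mechanism of Staggered Data Reuse

The function $V_i$ is built from data at later stages. If those data came from the episodes used at stage $i$, then $V_i$ would depend on the outcomes at which it is evaluated. The usual remedy is a cover of the value functions, but no small cover exists here. Using separate episodes for each stage would lose a factor $\sqrt N$.

The staggered schedule avoids both problems. Each sweep moves backward through the stages, while each episode is read forward, one outcome per sweep. An outcome is therefore fresh when it is read, and one episode can still serve all $N$ stages.

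A single sweep sees only a $1/S$ fraction of the data and is inaccurate. However, the policy accumulates the sweeps, so it is enough that each is optimistic in expectation. The noise is then charged through its variance, and these variances add over the stages.

The two kinds of uncertainty are treated in opposite ways. Online play reduces uncertainty about $\mu_i$, so SDPI is optimistic about it. Online play need not reduce uncertainty about $\tilde\mu_i$, so SDPI discounts the histories where it is large.

## A Proof of Main Result

### A.1 Proof of Theorem 3.1

**Bad Histories.** On $\mathbb R^{d_i}$ define the norm
$$\|v\|_*=\max\Big\{\|v\|_2,\ \sup_{|f|\le1}\Big|v^\top\!\int f\,d\mu_i\Big|\Big\}.$$
Every $\phi_i(y,u)$ has norm at most $1$. Call $y$ *bad* if $\epsilon_i(y)<1$ and $\|\hat\psi_i(y)-\psi_i(y)\|_*>\epsilon_i(y)$.

Let $q$ be the largest probability, over policies, of meeting a bad history from the present one onward. That is, $q(z_N)=0$ and $q(z)=\max_aq(z,a)$, while $q(y)=1$ if $y$ is bad and $q(y)=\mathbb P_iq(y)$ otherwise. Write $q_0=q(\emptyset)$.

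**Lemma A.1.** $\mathbb E\,q_0\le Ne^{-5p}$.

*Proof.* See §B.1.

**The Discounted Problem.** From now on, $\mathbb E_\pi$ averages over a fresh episode and its coins, with the data held fixed. Define
$$\bar J(\pi)=\mathbb E_\pi\big[\chi_N(1+r)/2\big],\qquad\bar J^*=\max_\pi\bar J(\pi),\qquad\delta(\pi)=\mathbb P_\pi(\chi_N=0).$$
A coin fails with probability $\min\{1,\kappa g_i\}$, which lies between $\kappa\eta_ig_i$ and $\kappa g_i$. Also $(1+r)/2\in[1/2,1]$. Hence
$$\kappa\,\mathbb E_\pi\sum_i\chi_ig_i\le\delta(\pi)\le\kappa\,\mathbb E_\pi\sum_ig_i,\qquad\frac{\delta(\pi)}2\le\frac{1+J(\pi)}2-\bar J(\pi)\le\delta(\pi). \tag{A.1}$$
Using the quantities of sweep $t$, let
$$\Upsilon_t=\mathbb E_{\pi^t}\min\Big\{1,\varrho\sum_i\chi_ib_i(y_i)\Big\}.$$

**Lemma A.2.** With $c_0=e^{-4}/2$,
$$c_0\sum_{t=1}^M\mathbb E[\bar J^*-\bar J(\pi^t)]\le L+1+162\sum_{t=1}^M\mathbb E\Upsilon_t .$$

*Proof.* See §B.2.

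**Lemma A.3.** For each $i$,
$$\tau\sum_{t=1}^M\mathbb E\,\mathbb E_{\pi^t}\min\{1,p\chi_i\ell_i(y_i)\}\le16p^2S\min\Big\{d_i,\frac K{n\sigma_i}\Big\}+\frac1N .$$

*Proof.* See §B.3.

By the definition of $b_i$,
$$\Upsilon_t\le\frac{3\varrho}p\sum_i\mathbb E_{\pi^t}\min\{1,p\chi_i\ell_i\}+3\varrho\sum_i\Big(\mathbb E_{\pi^t}[\chi_i\epsilon_i]+\sum_{k\in\mathcal D_i}(\epsilon_i^k)^2+\lambda d\Big).$$
Each pair $(k,i)$ is read in at most one sweep. So the terms $(\epsilon_i^k)^2$, summed over all sweeps and stages, have expectation at most $\tau\sum_t\mathbb E\,\mathbb E_{\pi^t}\sum_i\chi_i\epsilon_i^2$. Recall that $g_i=\epsilon_i+\tau\epsilon_i^2$. Lemma A.3 and (A.1) now give
$$\tau\sum_t\mathbb E\Upsilon_t\le48\varrho pSD_n+6\varrho+\frac{3\varrho}\kappa\,\tau\sum_t\mathbb E\delta(\pi^t).$$
Since $486\varrho/(c_0\kappa)\le1/2$, Lemma A.2 yields
$$\tau\sum_t\mathbb E\Big[\bar J^*-\bar J(\pi^t)-\frac{\delta(\pi^t)}2\Big]=O(\tau L+\varrho pSD_n+\varrho).$$
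By (A.1),
$$\frac{J(\pi)-J(\pi^t)}2\le\bar J^*-\bar J(\pi^t)-\frac{\delta(\pi^t)}2+\delta(\pi).$$
The leftover episodes cost at most $\tau$. Therefore
$$\mathrm{Regret}_\pi(K)=O\big(\tau L+\varrho pSD_n+\varrho+K\,\mathbb E\delta(\pi)\big). \tag{A.2}$$

It remains to bound $\delta(\pi)$. Apply Lemma C.1 with $\Gamma_k=I$. With probability at least $1-Nde^{-p}\ge1-1/K$, we have $G_i-I\succeq n\Sigma_i/2-pI$ for all $i$. On this event,
$$G_i\succeq I+\frac{G_i-I}{2p}\succeq\frac{I+n\Sigma_i}{4p},\qquad\text{so}\qquad\mathbb E_\pi\sum_i\epsilon_i^2\le\bar\epsilon^2 .$$
By (A.1) and Cauchy–Schwarz, $\mathbb E\delta(\pi)\le\kappa(\sqrt N\bar\epsilon+\tau\bar\epsilon^2)+1/K$.

We may assume $\bar\epsilon\le1$, since otherwise the claim follows from the trivial bound $K$. Substituting $S\le K/\tau+N$ and the value of $\tau$ into (A.2) gives
$$\mathrm{Regret}_\pi(K)=O\Big(\sqrt{\varrho pD_nK(L+\kappa K\bar\epsilon^2)}+\kappa K\sqrt N\bar\epsilon+\varrho pND_n+L+\varrho\Big).$$
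The two values of $\varrho$ give the two claims. ∎

### A.2 Proof of Theorem 3.2

**Part (i).** Let $g=N(d-1)$, and call each $j=(i,l)\in[N]\times[d-1]$ a group. The only decision is at stage 1, where the agent picks a pair $(j,b)$ with $b\in[B]$, or a null action.

If $j=(i,l)$, then stage $i$ has feature $\mathbf e_l$, every other stage has feature $\mathbf e_d$, and the reward is bit $b$ of $x_i\in\{0,1\}^B$. The null action has feature $\mathbf e_d$ at every stage and reward $0$. The behavior policy always takes the null action.

In the reference instance $P_0$, every coordinate of every $\mu_i$ is the uniform law on $\{0,1\}^B$. Instance $P_{j,b}$ differs only in that bit $b$ of group $j$ has mean $1/2+\varepsilon$, where
$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac{g\log B}{64K}}\Big\}.$$
The observational data have the same law in all instances.

Let $T_j$ count the plays of group $j$. Choose $j$ with $\mathbb E_0T_j\le K/g$, and put $v=8K/g\le K/2$. Then $P_0(T_j>v)\le1/8$. The event $\{T_j>v\}$ depends on the outcomes of group $j$ only through the first $\lfloor v\rfloor$ of them. For these outcomes, the $\chi^2$-divergence of the uniform mixture over $b$ from $P_0$ is
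$$\frac{(1+4\varepsilon^2)^{\lfloor v\rfloor}-1}{B}\le B^{-1/2}\le\frac14 .$$
So the total variation distance is at most $1/4$, and some $b$ satisfies $P_{j,b}(T_j\le K/2)\ge5/8$. The regret there is at least $5\varepsilon K/16$. Finally, $g\ge D/2$ and $\log B\ge L/3$.

**Part (ii).** Let $\xi\equiv1$. The hidden variable $u=(u_a)_{a\in[A]}$ has independent coordinates in $[d/2]\times\{\pm1\}$. Set $\phi(a,u)=\mathbf e_{u_a}$. If $u_a=(l,s)$, the outcome and reward equal $(1+s\theta_l)/2$, where $\theta\in\{\pm1\}^{d/2}$ is unknown.

An observational episode records $u$ with probability $1/\mathcal C$, and it records nothing else. Thus $\mathcal C(\pi)\le\mathcal C$ for all $\pi$.

Under $P_0$ all coordinates are uniform. Under $P_a$, draw $\theta$ uniformly and let $u_a=(l,s)$ have probability $(1+\varepsilon s\theta_l)/d$, where
$$\varepsilon^2=\min\Big\{1,\frac{\mathcal C\max\{L,\sqrt{dL}\}}{4n}\Big\}.$$
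Action $a$ is then better by $\varepsilon/2$. Every other action returns a fair bit.

Let $R_a$ be the likelihood ratio of the observational data under $P_a$ against $P_0$, and put $v=2n\varepsilon^2/\mathcal C$. For independent uniform $\theta,\theta'$,
$$\mathbb E_0R_a^2=\mathbb E\Big(1+\frac{2\varepsilon^2\langle\theta,\theta'\rangle}{d\,\mathcal C}\Big)^{2n}\le\cosh(2v/d)^{d/2}\le e^{\min\{v,\,v^2/d\}}\le\sqrt A .$$
Let $E_a$ be the event that $a$ is ever played. Before that happens, the online feedback has the same law under $P_a$ and $P_0$. Hence $P_a(E_a)=\mathbb E_0[R_a\mathbf 1_{E_a}]$. Since $\sum_aP_0(E_a)\le K$, Cauchy–Schwarz gives
$$\frac1A\sum_aP_a(E_a)\le\big(K/\sqrt A\big)^{1/2}\le\frac12 .$$
Some pair $(a,\theta)$ therefore forces regret at least $\varepsilon K/4$. ∎

### A.3 Proof of Proposition 3.3

Stage 1 draws a state $s$ uniformly from $[2K]$. At stage 2 the hidden variable is an unknown constant $u\in\{0,1\}^{2K}$, with $\xi\equiv1$. Action $a\in\{0,1\}$ has feature $\mathbf e_{a\oplus u(s)}$ and reward $a\oplus u(s)\oplus\theta$, where $\theta$ is an unknown bit. A third action has a third basis vector as its feature and has reward $0$. The behavior policy always takes the third action, and $u$ is recorded. The optimal value is $1$.

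Draw $u$ and $\theta$ uniformly. Each online state is new with probability at least $1/2$. Without the observational data, the expected reward at a new state is at most $1/2$. This proves the first claim.

Without the online rewards, the actions are independent of $\theta$, so each episode has expected reward at most $1/2$. This proves the second claim. The third is Theorem 3.1. ∎

### A.4 Proof of Corollary 4.1

Use one stage with feature $1$ for the initial state. Then use one stage per step in (B), and two per step in (F) and (F′), for the mediator and the next state.

In (B), the hidden variable is the confounder, and the backdoor formula gives the online kernel. In (F′), the frontdoor formula states that the online law of the next state is
$$\sum_{a'}\mathbb P^{\rm offline}(a'\mid s)\,\langle\phi_h(s,a',m),\mu_h\rangle .$$
This is Assumption 2.1 with the logged action as the hidden variable. In all three models, the offline conditional laws give Assumption 2.2.

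To encode the rewards, modify the first outcome of step $h$. With probability $1/(H-h+1)$, replace it by a stop symbol together with a Bernoulli$(r_h)$ bit. The resulting law is a mixture of two laws that are linear in the same feature, so it is linear. Stages after the stop have a dummy outcome, whose known feature is one extra coordinate. The reward of the network is the bit.

The stopping step is uniform on $[H]$, so values in the network equal values in the MDP divided by $H$. The agent simulates the network by acting as if no stop occurs and truncating the episode afterward.

Offline, apply the stop modification independently at each step. Then replace each pair $(\phi_i^j,x_i^j)$ after the initial stage by the dummy pair with probability $1/2$. This gives $\sigma_i\ge\sigma/2$.

Now $N=O(H)$, $L=H\log A$ and $D_n=O(dH\Delta^2)$, and the norm bounds hold with $O(d)$ in place of $d$. Theorem 3.1, multiplied by $H$, gives the bound.

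In the local version, induction over sweeps and stages shows that every function in Algorithm 1 depends only on the current state, action and mediator, or on the stop bit. It is evaluated only at tuples formed from actions and observed states and mediators. There are polynomially many such tuples, so memoization gives polynomial time. ∎

### A.5 Proof of Proposition 4.2

Let states, actions and mediators be bits. Let the confounder be constant and $s_1$ be uniform. Give each coordinate of each measure unit mass on the corresponding bit. Set
$$\gamma_1(s,a)=\mathbf e_a,\qquad\gamma_2(s,a)=\mathbf e_s,\qquad\psi_h(s,m)=\phi_h(s,a,m)=\mathbf e_{s\oplus m},$$
with rewards $r_1=0$ and $r_2(s,a)=s$. Then $m_1=a_1$ and the total reward is $s_1\oplus a_1$, so the optimal value is $1$.

The estimate $Q_1^k(s,a)$ of DOVI⁺, including its bonus, is a function of $\gamma_1(s,a)$ alone. Its greedy action therefore ignores $s_1$ and has expected reward $1/2$. ∎

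## B Proof of Auxiliary Result

### B.1 Proof of Lemma A.1

Fix $y$ with $\xi=\xi_i(y)\neq0$, and condition on $(\xi_i^j)_j$. Let $\alpha_j=\xi^\top G_i^{-1}\xi_i^j$, so that $\sum_j\alpha_j^2\le\|\xi\|^2_{G_i^{-1}}$.

Fix $v$ in the unit ball of the norm dual to $\|\cdot\|_*$. Let $f(u)=v^\top\phi_i(y,u)\in[-1,1]$ and $\theta=\int f\,d\tilde\mu_i$. Then
$$\sum_j\alpha_jf(u_i^j)-v^\top\psi_i(y)=\sum_j\alpha_j\big(f(u_i^j)-\xi_i^{j\top}\theta\big)-\xi^\top G_i^{-1}\theta .$$
The last term is at most $\sqrt d\,\|\xi\|_{G_i^{-1}}$ in absolute value. By Hoeffding's inequality, the sum on the right exceeds $s\|\xi\|_{G_i^{-1}}$ with probability at most $e^{-s^2/2}$.

Take $s^2=2(2d+L+5p)$ and a union bound over a $1/2$-net of the dual ball, of size at most $5^d$. With probability at least $1-e^{-L-5p}$, the unprojected estimate in (3.1) has error at most
$$2(s+\sqrt d)\|\xi\|_{G_i^{-1}}\le\epsilon_i(y).$$
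If also $\epsilon_i(y)<1$, the projection is inactive. Thus a fixed $y$ is bad with probability at most $e^{-L-5p}$.

The trajectory law of every policy has density at most $e^L$ with respect to that of the uniform policy. Hence $q_0\le e^L\sum_i\mathbb P_{\rm unif}(y_i\text{ is bad})$. Fubini's theorem completes the proof. ∎

### B.2 Proof of Lemma A.2

Condition on the first $n$ observational episodes until Step 6. This fixes $\hat\psi$, $\eta$, $q$ and $\bar J$. All of $V_i,W_i,Q_i$ take values in $[-3,3]$.

**Step 1: The outcomes read in a sweep are fresh.** Generate each labeled episode sequentially, with an independent uniform seed for every action, coin, observational feature and outcome. Let $\omega_i^k$ be the seed of $x_i^k$, and put $i(k,t)=t+N-c_k$. Let $\mathcal G_t$ be generated by all labels, all seeds other than outcome seeds, and the seeds $\omega_i^k$ with $i<i(k,t)$.

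We claim that $\pi^1,\dots,\pi^t$ are $\mathcal G_t$-measurable. This is clear for $t=1$. Suppose it holds for $t$. In each available episode, everything that precedes the outcome $x^k_{i(k,t)}$ is then $\mathcal G_t$-measurable. The outcome itself is $\mathcal G_{t+1}$-measurable. Sweep $t$ uses nothing else, so the claim holds for $t+1$.

It follows that $w_i^k$, $b_i$, $B_i$ and the trusted histories of sweep $t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the outcomes read in sweep $t$ are independent and follow their mechanisms. Moreover, $V_i$ depends only on $\mathcal G_t$ and the outcomes read at stages after $i$.

Write $\mathbb E_t$ for expectation given $\mathcal G_t$. Let $\mathcal E_t\in\mathcal G_t$ be the event that no online history $y^k_{i(k,t)}$ read in sweep $t$ is bad. Define
$$\alpha(y)=e^{-p}+e^{3p}q(y),\qquad\bar\alpha=e^{-p}+e^{3p}q_0 .$$
Then $\mathbb P(\mathcal E_t^c)\le Kq_0\le\bar\alpha$. Since $q$ is a supermartingale under every policy, $\mathbb E_\pi\alpha(y_i)\le\bar\alpha$ for all $\pi$ and $i$. Steps 2 to 5 take place on $\mathcal E_t$.

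**Step 2: One regression.** Call $y$ *regular* if $\eta_i(y)>0$ and $y$ is not bad. Then $\epsilon_i(y)<1$, so $\|\hat\psi_i(y)-\psi_i(y)\|_*\le\epsilon_i(y)$.

Fix a regular $y$, and condition also on the outcomes read at stages after $i$. Let $\theta=\int V_i(y,\cdot)\,d\mu_i$, so that $\|\theta\|_2\le3\sqrt d$. We have three bounds.

- If $f_i^k\neq0$, the mean of $V_i(y,x_i^k)$ is within $3\epsilon_i^k$ of $f_i^{k\top}\theta$.
- The value $\mathbb P_iV_i(y)$ is within $3\epsilon_i(y)$ of $\hat\psi_i(y)^\top\theta$.
- The ridge error satisfies $|\sum_kw_i^kf_i^{k\top}\theta-\hat\psi_i^\top\theta|=\lambda|\hat\psi_i^\top\Lambda_i^{-1}\theta|\le3\sqrt{\ell_i\lambda d}$.

Also $\sum_k(w_i^k)^2\le\ell_i\le b_i/3$. By Cauchy–Schwarz and the AM–GM inequality, the total bias is at most $b_i(y)$. Hoeffding's lemma then gives
$$\widetilde W_i(y)=\mathbb P_iV_i(y)+\beta'+\zeta,\qquad0\le\beta'\le2b_i(y),\qquad\mathbb E\,e^{s\zeta}\le e^{3s^2b_i(y)/2}\quad(s\in\mathbb R). \tag{B.1}$$
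Under the present conditioning, $\beta'$ is constant and $\zeta$ has mean zero.

**Step 3: Clipping is rare.** We show by backward induction that, for every $z=z_i$,
$$\mathbb E_t\cosh(pV_i(z))\le\cosh(pB_i)\big(1+e^{3p}q(z)\big). \tag{B.2}$$
We use the inequality $e^s\cosh a\le\cosh(a+2s)$ for $a\ge1$ and $s\ge0$, which holds because $\tanh a\ge1/2$.

For $i=N$, the claim follows from $0\le V_N\le1\le B_N$. Assume it for $i$, and let $y$ be regular and trusted. Note that $B_i$ does not depend on $x_i$ and that $p\ge4$. By (B.1), Jensen's inequality and (3.2),
$$
\begin{aligned}
\mathbb E_t\cosh(p\widetilde W_i(y))&\le e^{2pb_i+3p^2b_i/2}\,\mathbb E_t\cosh(p\,\mathbb P_iV_i(y))\\
&\le e^{2p^2b_i}\cosh(pB_i)\big(1+e^{3p}q(y)\big)\le\cosh(pB_{i-1})\big(1+e^{3p}q(y)\big).
\end{aligned}\tag{B.3}
$$
Since $|Q_i|\le|\widetilde W_i|$, the last bound holds for $\mathbb E_t\cosh(pQ_i(y))$. It also holds at all other histories: $Q_i=0$ if $\eta_i=0$, $q=1$ at bad histories, and $|Q_i|\le B_{i-1}$ at untrusted histories.

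The function $s\mapsto(s^p+s^{-p})/2$ is convex, so $\cosh(pV_{i-1})\le\sum_a\pi_i^t\cosh(pQ_i)$. This proves (B.2) for $i-1$.

Since $B_{i-1}\le2$, the bound (B.3) implies, at regular trusted histories,
$$\mathbb E_t(\widetilde W_i(y)-3)_+\le2\alpha(y),\qquad\mathbb P(\widetilde W_i(y)<-3\mid\mathcal G_t)\le2\alpha(y). \tag{B.4}$$

**Step 4: Optimism in expectation.** We claim that, for every $y$,
$$\mathbb E_t\big[Q_i(y)-\eta_i(y)\mathbb P_iV_i(y)\big]\ge-6\alpha(y). \tag{B.5}$$
This is trivial if $\eta_i(y)=0$ or $y$ is bad. If $y$ is regular and trusted, it follows from (B.1) and (B.4). If $y$ is regular and untrusted, then (B.2) and Jensen's inequality give
$$\cosh\big(p\,\mathbb E_t\mathbb P_iV_i(y)\big)\le\cosh\big(pB_i+2\alpha(y)\big).$$
Hence $\mathbb E_t\mathbb P_iV_i(y)\le B_i+\alpha(y)=W_i(y)+\alpha(y)$, which proves the claim.

Let $\bar\pi$ maximize $\bar J$, and set $\Psi_t=\mathbb E_{\bar\pi}\sum_i\chi_{i-1}\log\pi_i^t(a_i\mid z_{i-1})$. Then $\Psi_1\ge-L$ and $\Psi_{M+1}\le0$. We have $\mathbb E_{\bar\pi}[\chi_iV_i]=\mathbb E_{\bar\pi}[\chi_{i-1}\eta_i\mathbb P_iV_i]$. So the policy update telescopes to
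$$\Psi_{t+1}-\Psi_t=\bar J^*-V_0+\mathbb E_{\bar\pi}\sum_i\chi_{i-1}(Q_i-\eta_i\mathbb P_iV_i)(y_i).$$
By (B.5),
$$\mathbb E_t[\bar J^*-V_0]\le\mathbb E_t[\Psi_{t+1}-\Psi_t]+6N\bar\alpha. \tag{B.6}$$

**Step 5: The value of the played policy.** Let $V^*$, $W^*=\mathbb PV^*$ and $Q^*=\eta W^*$ be the optimal values of the discounted problem. Let $V^\circ,W^\circ,Q^\circ$ be the corresponding values of $\pi^t$. All lie in $[0,1]$.

Assign costs along an episode of $\pi^t$ as follows. When a coin fails, stop. After a successful coin at a regular trusted history, pay $b_i(y)+\alpha(y)$ and continue. After a successful coin at any other history, pay $1$ and stop.

Let $U$ be the expected remaining cost. We evaluate it before the action for $V$, before the coin for $Q$, and after a successful coin for $W$. We show by backward induction that, for each $F\in\{V_i,W_i,Q_i\}$,
$$\mathbb E_t\,e^{F-F^*}\le1-c_0(F^*-F^\circ)+81U. \tag{B.7}$$
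For $V_N$, both sides equal $1$.

*From $V_i$ to $W_i$.* If $y$ is irregular or untrusted, then $U=1$ and the left side is at most $e^3$. Otherwise $b_i\le1/16$, so $e^{7b_i/2}\le1+4b_i$. Also $e^{W_i}\le e^{\widetilde W_i}+\mathbf 1\{\widetilde W_i<-3\}$. By (B.1), (B.4) and Jensen's inequality,
$$\mathbb E_te^{W_i-W_i^*}\le\mathbb E_te^{\mathbb P_i(V_i-V_i^*)}+4e^3b_i+2\alpha\le\mathbb P_i\,\mathbb E_te^{V_i-V_i^*}+81(b_i+\alpha).$$

*From $W_i$ to $Q_i$.* Use $e^{\eta s}\le1-\eta+\eta e^s$ with $s=W_i-W_i^*$.

*From $Q_i$ to $V_{i-1}$.* Put $s_a=V_{i-1}^*(z)-Q_i^*(z,a)\in[0,1]$. Since $e^{-s_a}\le1-s_a/2$ and $e^{Q_i-Q_i^*}\ge e^{-4}$,
$$e^{V_{i-1}-V_{i-1}^*}=\sum_a\pi_i^t\,e^{Q_i-Q_i^*}e^{-s_a}\le\sum_a\pi_i^t\big(e^{Q_i-Q_i^*}-c_0s_a\big).$$
The identity $V_{i-1}^*-V_{i-1}^\circ=\sum_a\pi_i^t(s_a+Q_i^*-Q_i^\circ)$ completes the induction.

We now bound the total cost. The payments $b_i$ sum to at most $\min\{1,\sum_i\chi_ib_i\}$. A payment of $1$ at an untrusted history implies $\varrho\sum_i\chi_ib_i>1$. At a bad history, $\alpha\ge1$. Hence $U(\emptyset)\le2\Upsilon_t+N\bar\alpha$. Applying (B.7) to $V_0$ and using $e^s\ge1+s$ gives
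$$c_0\big(\bar J^*-\bar J(\pi^t)\big)\le\mathbb E_t[\bar J^*-V_0]+162\Upsilon_t+81N\bar\alpha. \tag{B.8}$$

**Step 6: Summation.** Outside $\mathcal E_t$, boundedness shows that (B.6) and (B.8) fail by at most $6N$ and $4$, respectively. Add the two inequalities, sum over $t$ and take full expectations. The potential contributes at most $L$. The terms involving $\bar\alpha$ contribute at most $97NM\,\mathbb E\bar\alpha$. By Lemma A.1, $\mathbb E\bar\alpha\le2e^{-p}\le1/(128NK)$, so this contribution is at most $1$. ∎

### B.3 Proof of Lemma A.3

We prove the bound separately for the two terms of the minimum.

**Online data.** Let $\mathcal F_k$ be generated by the observational data and the first $k$ online episodes, with their coins and labels. Write $f_k=f_i^k$. For a label $c\in[S]$, define recursively
$$\Gamma_k=\frac1{4p}\Big(\lambda I+\sum_{j<k}\bar X_j\Big),\qquad X_k=\frac{\mathbf 1\{c_k=c\}\,f_kf_k^\top}{\max\{1,\|f_k\|^2_{\Gamma_k^{-1}}\}},\qquad\bar X_k=\mathbb E[X_k\mid\mathcal F_{k-1}].$$
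The label $c_k$ is uniform and independent of $\mathcal F_{k-1}$ and episode $k$. So $\bar X_k$ and $\Gamma_k$ do not depend on $c$. We have $X_k\preceq\Gamma_k$. The total increase of $\log\det\Gamma_k$ is at most $d_i\log(1+4K/\lambda)\le pd_i$.

Apply Lemma C.1 to every label. Outside an event of probability at most $Sd(1+p)e^{-p}\le1/(NK)$, we have
$$\lambda I+\sum_{j\le k}X_j\succeq2p\Gamma_k-p\Gamma_k=p\Gamma_k\qquad\text{for all }k\text{ and }c .$$
Thus the matrix $\Lambda_i$ of sweep $t$ dominates $p\Gamma_k$ for every episode $k$ in batch $t$. For such $k$,
$$
\mathbb E_{\pi^t}\min\{1,p\chi_i\ell_i\}\le\mathbb E\big[\min\{1,\|f_k\|_{\Gamma_k^{-1}}^2\}\mid\mathcal F_{k-1}\big]=S\,\mathrm{tr}(\Gamma_k^{-1}\bar X_k)\le8pS\log\frac{\det\Gamma_{k+1}}{\det\Gamma_k}.
$$
The last step uses $s\le2\log(1+s)$ on $[0,1]$. The sum over $k$ is at most $8p^2Sd_i$. The exceptional event contributes at most $1/N$.

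**Observational data.** Apply Lemma C.1 to $X_k=\mathbf 1\{c_k=c\}\phi_i^k\phi_i^{k\top}$ with $\Gamma_k=I$. Outside an event of probability at most $1/(NK)$, every sweep has $\Lambda_i\succeq(n\sigma_i/(2S)-p)I$.

If $n\sigma_i\ge4pS$, then $\|\hat\psi_i\|_2\le2$ gives $\min\{1,p\ell_i\}\le16pS/(n\sigma_i)$. Otherwise this inequality is trivial. Summing over at most $K$ episodes completes the proof. ∎

## C Auxiliary Lemma

**Lemma C.1 (Matrix Chernoff Bound with a Growing Normalizer).** Let $X_k\succeq0$ be adapted matrices of dimension at most $d$, and let $\bar X_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$. Let $0\prec\Gamma_1\preceq\Gamma_2\preceq\cdots$ be predictable. Suppose that $X_k\preceq\Gamma_k$ and $\log(\det\Gamma_k/\det\Gamma_1)\le R$ for all $k$. Then, with probability at least $1-(d+R)e^{-p}$,
$$\sum_{j\le k}X_j\succeq\frac12\sum_{j\le k}\bar X_j-p\Gamma_k\qquad\text{for all }k .$$

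*Proof.* Set $\Gamma_0=\Gamma_1$ and
$$Z_k=\sum_{j\le k}(\bar X_j/2-X_j),\qquad\Phi_k=\mathrm{tr}\exp\big(\Gamma_k^{-1/2}Z_k\Gamma_k^{-1/2}\big).$$
We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric $F$ and a random symmetric $Y$,
$$\mathbb E\,\mathrm{tr}\exp(F+Y)\le\mathrm{tr}\exp(F+\log\mathbb E e^Y).$$
If $0\preceq Y\preceq I$, then $\log\mathbb Ee^{-Y}\preceq\mathbb Ee^{-Y}-I\preceq-\mathbb EY/2$. Applying both facts with $\Gamma_k^{-1/2}X_k\Gamma_k^{-1/2}$ gives
$$\mathbb E[\Phi_k\mid\mathcal F_{k-1}]\le\mathrm{tr}\exp(CFC^\top),$$
where $C=\Gamma_k^{-1/2}\Gamma_{k-1}^{1/2}$ and $F=\Gamma_{k-1}^{-1/2}Z_{k-1}\Gamma_{k-1}^{-1/2}$.

The matrix $C$ is a contraction. For a unit vector $v$, Jensen's inequality in an eigenbasis of $F$ gives
$$\exp(v^\top CFC^\top v)\le v^\top Ce^FC^\top v+1-\|C^\top v\|_2^2 .$$
Sum this over an orthonormal eigenbasis of $CFC^\top$, and use $1-s\le-\log s$. We obtain
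$$\mathrm{tr}\exp(CFC^\top)\le\mathrm{tr}\,e^F+\mathrm{tr}(I-CC^\top)\le\Phi_{k-1}+\log\frac{\det\Gamma_k}{\det\Gamma_{k-1}} .$$
Therefore $\Phi_k+R-\log(\det\Gamma_k/\det\Gamma_1)$ is a nonnegative supermartingale with initial value at most $d+R$. By Ville's inequality, with the stated probability we have $\Phi_k\le e^p$ for all $k$. This implies $Z_k\preceq p\Gamma_k$. ∎
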